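# On a Short Convergence Proof for the Alternative SOR-like Iteration Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be invertible, $\nu=\|A^{-1}\|$, $\omega>0$, $\varphi=|1-\omega|$ and $\psi=\omega^2\nu$. Zhang, Yu and Yuan showed that the error of their alternative SOR-like (ASOR-like) iteration for $Ax-|x|=b$ decreases to zero in a weighted Euclidean norm if $3\varphi^2+2\psi^2+2\varphi\psi<\min\{1+\varphi^4,2\}$. We prove this theorem with the parallelogram law and one application of the Cauchy–Schwarz inequality, without a comparison matrix or eigenvalues. Under the same hypothesis, the argument gives an explicit contraction factor and the unique solvability of the equation. A two-line estimate in a different norm gives convergence whenever $\nu<1$ and $0<\omega<2/(1+\sqrt{\nu})$.

**Keywords:** absolute value equations; SOR-like method; convergence analysis; parallelogram law

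**MSC:** 65F10; 65H10; 90C30

## 1. Introduction

Given $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the absolute value equation (AVE) asks for $x\in\mathbb{R}^n$ with

$$Ax-|x|-b=0, \tag{1}$$

where $|x|$ is taken entry by entry. Deciding whether (1) is solvable is NP-hard [1]. If $A$ is invertible and $\|A^{-1}\|<1$, however, there is exactly one solution for every $b$ [2]. A survey of the theory and of numerical methods is given in [3].

Ke and Ma [4] applied successive overrelaxation to a two-block form of (1) and obtained the following method.

**Algorithm 1** ([4]; the SOR-like iteration method). For invertible $A$, $\omega>0$ and $x^0,y^0\in\mathbb{R}^n$, set

$$\begin{cases}x^{k+1}=(1-\omega)x^k+\omega A^{-1}(y^k+b),\\ y^{k+1}=(1-\omega)y^k+\omega|x^{k+1}|,\end{cases}\qquad k=0,1,\dots \tag{2}$$

They gave a condition under which its error decreases in a weighted Euclidean norm. Chen, Yu and Han [5] reproved this result and used their proof to study the choice of $\omega$. Zhang, Yu and Yuan [6] then introduced the ASOR-like method, recalled in Section 3, and established the corresponding result for it. This is their main convergence theorem [6, Theorem 2]. More recently, Liu, Luo, Chen and Han [7] proved that Algorithm 1 converges on a larger parameter range. Their argument uses a spectral radius and does not give the monotone decrease of the weighted error.

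The proofs in [5,6] follow one route. With $\varphi=|1-\omega|$ and $\psi=\omega^2\|A^{-1}\|$, the two error norms are bounded, after rescaling, by means of the comparison matrix

$$\hat T=\begin{pmatrix}\varphi&\psi\\ \varphi&\varphi+\psi\end{pmatrix},$$

which goes back to [4]. One then forms $\hat T^\top\hat T$, finds its characteristic polynomial, solves for the larger eigenvalue, and removes the radical from the inequality saying that this eigenvalue is below one. Young's criterion for the roots of a real quadratic [8] can replace the last two steps, but the reduction to an eigenvalue problem remains.

In this paper, we avoid that reduction by looking at the sum and the difference of the two rescaled errors. The norm of the difference is known exactly. Only the sum needs an estimate, and the Cauchy–Schwarz inequality supplies it. The norm and the rescaling are those of [4,6], and the tools are classical. The contribution is this way of combining them, which we have not seen in earlier work on these methods.

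Section 2 lists the tools. Section 3 contains the proof of the main theorem. Section 4 treats convergence on the larger parameter range, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For $x,y\in\mathbb{R}^n$, we have

$$\big\||x|-|y|\big\|\le\|x-y\|,\qquad \|x+y\|^2+\|x-y\|^2=2\|x\|^2+2\|y\|^2. \tag{3}$$

The inequality holds because $\big||x_i|-|y_i|\big|\le|x_i-y_i|$ for each $i$, and the identity is the parallelogram law. For real $\alpha,\beta,s,t$ and weights $\lambda,\mu>0$, the Cauchy–Schwarz inequality reads

$$(\alpha s+\beta t)^2\le\Big(\frac{\alpha^2}{\lambda}+\frac{\beta^2}{\mu}\Big)(\lambda s^2+\mu t^2). \tag{4}$$

The next result is needed only to produce a solution of (1). If a solution is assumed to exist, as in [6], it can be omitted.

**Lemma 1** (Banach's fixed point theorem; see [9]). *A self-map of a finite-dimensional normed space with Lipschitz constant less than one has exactly one fixed point.*

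## 3. Convergence of the ASOR-like Iteration Method

The method of [6] is as follows.

**Algorithm 2** ([6]; the ASOR-like iteration method). For invertible $A$, $\omega>0$ and $x^0,y^0\in\mathbb{R}^n$, set

$$\begin{cases}y^{k+1}=(1-\omega)y^k+\omega A^{-1}(|x^k|+b),\\ x^{k+1}=(1-\omega)x^k+\omega y^{k+1},\end{cases}\qquad k=0,1,\dots \tag{5}$$

Write (5) as $(y^{k+1},x^{k+1})=F(y^k,x^k)$. A pair $(y,x)$ is fixed by $F$ exactly when $y=x$ and $x$ solves (1). For a solution $x^*$, put $e_k^y=x^*-y^k$ and $e_k^x=x^*-x^k$. Denote

$$\nu=\|A^{-1}\|,\qquad \varphi=|1-\omega|,\qquad \psi=\omega^2\nu,\qquad |||(y,x)|||=\sqrt{\|y\|^2+\omega^{-2}\|x\|^2}.$$

Take any two pairs $(y,x)$ and $(\tilde y,\tilde x)$. Let $u=\tilde y-y$ and $v=(\tilde x-x)/\omega$, and let $u_+,v_+$ be the same quantities for their images under $F$. Subtraction in (5) gives

$$u_+=(1-\omega)u+g,\qquad v_+=(1-\omega)v+u_+,\qquad \|g\|\le\psi\|v\|, \tag{6}$$

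where $g=\omega A^{-1}(|\tilde x|-|x|)$ and the bound on $g$ comes from (3).

The following theorem has the hypothesis of [6, Theorem 2] and contains its conclusion.

**Theorem 1.** *Let $A$ be invertible and $\omega>0$, and suppose that*

$$3\varphi^2+2\psi^2+2\varphi\psi<\min\{1+\varphi^4,\,2\}. \tag{7}$$

*Put $q=3\varphi^2+2\psi^2+2\varphi\psi-\varphi^4$. Then $0\le q<1$, the AVE (1) has a unique solution $x^*$ for every $b$, and for all initial vectors and all $k\ge0$,*

$$|||(e^y_{k+1},e^x_{k+1})|||\le\sqrt q\;|||(e^y_k,e^x_k)|||. \tag{8}$$

*In particular, the weighted error never increases, and $x^k$ and $y^k$ converge to $x^*$.*

**Proof.** Condition (7) gives $\varphi^2<2$ and $0\le q<1$. By (6),

$$v_+-u_+=(1-\omega)v,\qquad v_++u_+=2(1-\omega)u+(1-\omega)v+2g.$$

Apply (4) with weights $2$ and $2-\varphi^2$. Since $2\varphi^2(2-\varphi^2)+(\varphi+2\psi)^2=2q-\varphi^2$, we get

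$$\begin{aligned}\|v_++u_+\|^2&\le\big(2\varphi\|u\|+(\varphi+2\psi)\|v\|\big)^2\\ &\le\frac{2q-\varphi^2}{2-\varphi^2}\,\big(2\|u\|^2+(2-\varphi^2)\|v\|^2\big)\\ &\le 2q\|u\|^2+(2q-\varphi^2)\|v\|^2,\end{aligned} \tag{9}$$

where the last step uses $2q-\varphi^2\le q(2-\varphi^2)$, valid because $q<1$. Adding $\|v_+-u_+\|^2=\varphi^2\|v\|^2$ and using the parallelogram law yields

$$\|u_+\|^2+\|v_+\|^2\le q\,\big(\|u\|^2+\|v\|^2\big).$$

Thus $F$ has Lipschitz constant at most $\sqrt q<1$ in the norm $|||\cdot|||$. Lemma 1 gives its unique fixed point $(x^*,x^*)$, and comparing $(y^k,x^k)$ with this point gives (8). □

The weights in (9) require no guessing. Non-expansion means that the squared norms of the sum and the difference total at most $2\|u\|^2+2\|v\|^2$. The difference takes exactly $\varphi^2\|v\|^2$, which leaves $2\|u\|^2+(2-\varphi^2)\|v\|^2$ for the sum.

The proof of the main theorem is now complete. The following remarks relate it to other statements in [4–6].

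**Remark 1.** The proof in [6] produces the factor $\|\hat T\|$, which can be smaller than $\sqrt q$. Our argument gives this factor too. Put $S=q+\varphi^4$, and let $r$ be the larger root of $r^2-Sr+\varphi^4=0$, which is the value of $\|\hat T\|^2$ computed in [6]. The roots are real since $S\ge2\varphi^2$, and $2r\ge S>\varphi^2$. With the weights $2r$ and $2r-\varphi^2$, the first factor on the right of (4) is

$$\frac{2\varphi^2}{r}+\frac{(\varphi+2\psi)^2}{2r-\varphi^2}=1-\frac{2(r^2-Sr+\varphi^4)}{r(2r-\varphi^2)}=1.$$

Hence $\|v_++u_+\|^2\le2r\|u\|^2+(2r-\varphi^2)\|v\|^2$, and (8) holds with $r$ in place of $q$.

**Remark 2.** The argument also proves the theorem of Ke and Ma on Algorithm 1 (see [4] and [5, Theorem 2.1]). Its hypothesis is $0<\omega<2$ and $q<1$, which is equivalent to (7). For (2), take $u=\tilde x-x$ and $v=(\tilde y-y)/\omega$. Then (3) gives

$$\|u_+\|\le s:=\varphi\|u\|+\psi\|v\|,\qquad \|v_+\|\le t:=s+\varphi\|v\|.$$

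Here $t-s=\varphi\|v\|$, and $(t+s)^2$ is the quantity estimated in (9). Therefore

$$\|u_+\|^2+\|v_+\|^2\le\tfrac12\big((t+s)^2+(t-s)^2\big)\le q\big(\|u\|^2+\|v\|^2\big).$$

**Remark 3.** The preparatory result [6, Theorem 1] concerns the vector $E_k=(\|e_k^y\|,\|e_k^x\|)^\top$. As in [6], it follows from the triangle inequality in (6), which gives, entry by entry,

$$0\le E_{k+1}\le TE_k,\qquad T=\begin{pmatrix}\varphi&\omega\nu\\ \omega\varphi&\varphi+\psi\end{pmatrix}.$$

So $\|E_{k+1}\|\le\|T\|\,\|E_k\|$. We did not use this result, and we claim no simplification of it.

## 4. Parameter Range for the ASOR-like Iteration Method

For $\nu<1$, the range

$$0<\omega<\frac{2-2\sqrt\nu}{1-\nu}=\frac{2}{1+\sqrt\nu} \tag{10}$$

appears in [6, Equation (27)]. It is obtained there from an eigenvalue problem in which the sign pattern of the iterates is held fixed, and this alone does not control the nonlinear iteration. Convergence of Algorithm 1 on (10) is proved in [7, Theorem 3.1], together with unique solvability. That argument carries over to Algorithm 2, so the range is not new. The classical device of a weighted maximum norm (see [10]) gives a proof without eigenvalues.

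**Theorem 2.** *Let $A$ be invertible with $\nu<1$, and let $\omega$ satisfy (10). Then $\gamma=|1-\omega|+\omega\sqrt\nu<1$, the AVE (1) has a unique solution for every $b$, and the errors of Algorithm 2 satisfy*

$$\max\{\|e^y_{k+1}\|,\sqrt\nu\,\|e^x_{k+1}\|\}\le\gamma\max\{\|e^y_k\|,\sqrt\nu\,\|e^x_k\|\}$$

*for all initial vectors and all $k\ge0$.*

**Proof.** The hypotheses give $1-\omega<1-\omega\sqrt\nu$ and $\omega-1<1-\omega\sqrt\nu$, so $\gamma=\varphi+\sqrt\psi<1$. Let $M=\max\{\|u\|,\sqrt\psi\,\|v\|\}$. By (6),

$$\begin{aligned}\|u_+\|&\le\varphi\|u\|+\psi\|v\|\le\gamma M\le M,\\ \sqrt\psi\,\|v_+\|&\le\varphi\sqrt\psi\,\|v\|+\sqrt\psi\,\|u_+\|\le\gamma M.\end{aligned}$$

Since $\sqrt\psi\,\|v\|=\sqrt\nu\,\|\tilde x-x\|$, the map $F$ has Lipschitz constant at most $\gamma$ in the norm $\max\{\|y\|,\sqrt\nu\,\|x\|\}$. Lemma 1 finishes the proof as before. □

**Remark 4.** Theorem 2 does not replace Theorem 1, because the error measured by $|||\cdot|||$ may grow for parameters in (10). Take $n=1$, $A=10/9$, $b=0$, $\omega=1$ and $(y^0,x^0)=(0,1)$. Then $x^*=0$ and $(y^1,x^1)=(0.9,0.9)$, so this error rises from $1$ to $0.9\sqrt2$.

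## 5. Conclusions

The convergence theorem of Zhang, Yu and Yuan follows, under its original hypothesis (7), from one Cauchy–Schwarz estimate and the parallelogram law. The proof gives the contraction factor $\sqrt q$ and also covers the SOR-like method of Ke and Ma. When $\|A^{-1}\|<1$, the same difference equations give convergence on the range (10) in a weighted maximum norm. The choice of an optimal parameter has not been considered here.
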